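\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,natbib,times,hyperref}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\F}{\mathrm F}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ttr}{\mathtt r}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\bom}{\boldsymbol\omega}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
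\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{As}[Th]{Assumption}

\title{Dimension-free expansions of the error-in-operator estimate\\ via complex effective regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error-in-operator estimate of Noskov, Puchkin and Spokoiny for random design linear regression. Their linear expansion of this estimate needs a sample size $n$ larger than the squared effective rank of the design covariance, and a large ridge penalty. Under the same distributional assumptions, we replace both requirements by one: the second-order degrees of freedom $D_2$ must be a small fraction of $n$. For covariances that allow benign overfitting, this holds however small the ridge penalty is. The leading term is the real part of a linearized ridge estimate with a complex, self-consistent penalty. The part of the remainder that does not decay with the operator penalty is of order $D_2/n$, and this order is optimal. We also weaken the condition on the operator penalty and compute the bias exactly.
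\end{abstract}

\tableofcontents

\section{Introduction}

Linear regression is the simplest model in which one can see why overparametrized predictors generalize. A central lesson of the last years is that the design regularizes by itself: many directions of small variance act together like an additional ridge penalty \citep{bartlett20,tsigler23,lecue22,cheng24}. An accurate description of a weakly penalized estimate has to account for this effect.

We observe i.i.d.\ pairs $(\bX_i,Y_i)\in\R^d\times\R$ with
\[
Y_i=\bX_i^\top\bth^\circ+\eps_i,\qquad 1\le i\le n.
\]
The dimension $d$ is arbitrary, and $\Sigma=\E\bX_1\bX_1^\top$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d>0$. The excess risk of a vector $\bth$ is $\|\Sigma^{1/2}(\bth-\bth^\circ)\|^2$. Put
\[
\hS=\frac1n\sum_{i=1}^n\bX_i\bX_i^\top,\qquad \bZ=\frac1n\sum_{i=1}^n\bX_iY_i,\qquad \bU=\frac1n\sum_{i=1}^n\bX_i\eps_i .
\]
\citet{nps25} proposed to learn the covariance jointly with $\bth^\circ$. Their \emph{error-in-operator estimate} $\widehat\bth$ is the first component of a minimizer of
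\begin{equation}\label{eq:obj}
\mathtt L(\bth,\bet,A)=\frac12\|\bZ-\bet\|^2+\frac12\|\bet-A\bth\|^2+\frac{\mu^2}2\|\hS-A\|_\F^2+\frac\lambda2\|\bth\|^2,
\end{equation}
where $\lambda>0$ and $\mu\in(0,\infty]$. The value $\mu=\infty$ means that $A=\hS$. Let $\bth^*$ be defined in the same way with $(\Sigma,\Sigma\bth^\circ)$ in place of $(\hS,\bZ)$. The main results of \citet[Theorems 2.3 and 2.4]{nps25} state that $\bth^*-\bth^\circ\approx\bb_\lambda$ and $\widehat\bth-\bth^*\approx(\Sigma^2+2\lambda I)^{-1}\bze$, where
\begin{equation}\label{eq:zeta}
\bb_\lambda=-2\lambda(\Sigma^2+2\lambda I)^{-1}\bth^\circ,\qquad
\bze=\Sigma\bU-\Sigma(\hS-\Sigma)\bb_\lambda-(\hS-\Sigma)\Sigma\bb_\lambda .
\end{equation}
With the effective rank $\ttr(\Sigma)=\Tr\Sigma/\|\Sigma\|$, their conditions include
\begin{equation}\label{eq:old}
n\gtrsim\ttr(\Sigma)^2,\qquad \sqrt\lambda\gtrsim\|\Sigma\|\sqrt{\ttr(\Sigma)/n},\qquad \mu\gtrsim\|\bth^\circ\|\big(1\vee\|\Sigma\|/\sqrt\lambda\big),
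\end{equation}
and their remainder scales as $\lambda^{-3/4}\ttr(\Sigma)^2/n$. These conditions exclude benign overfitting. They also exclude the minimax choice of $\lambda$ for polynomially decaying spectra and bounded $\|\bth^\circ\|$. The expansions of \citet{spokoiny25} for general noisy operators likewise rely on local convexity in all of $(\bth,\bet,A)$, and their remainder involves the noise in the whole operator.

For $\mu=\infty$ the estimate is a spectral filter, and the risk of such filters is well studied. \citet{lecue25} and \citet{kim26} prove upper and lower bounds for broad classes of filters. \citet{cheng26} derives dimension-free deterministic equivalents of the bias and variance of analytic filters, using a complex effective parameter. In the proportional regime, \citet{han23} approximate the distribution of ridge estimates by a Gaussian sequence model. These works describe the risk or the law of an estimate, and do not approximate the estimate itself by an average of independent terms. Moreover, for finite $\mu$ the vector $\widehat\bth$ is nonlinear in the responses. We are not aware of a linear expansion with an optimal remainder that remains valid when the implicit regularization dominates, even for $\mu=\infty$.

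\medskip\noindent\textbf{Contribution.}\quad
Our results involve the degrees of freedom $D_1\ge D_2$ of first and second order, defined in \eqref{eq:defs}.
\begin{itemize}
\item The main result, Theorem \ref{th:main}, expands $\widehat\bth$ under the condition $D_2\ll n$, with a remainder of order $D_2/n$ plus a term decaying as $\mu^{-2}$. The first two conditions in \eqref{eq:old} disappear. It suffices that $\mu$ exceed a multiple of the natural bound on $\|\widehat\bth\|$, and smaller $\mu$ are covered too.
\item We find the range of validity of the original leading term \eqref{eq:zeta}. It is accurate when $D_1\ll n$, with remainder of order $D_1/n$ (Theorem \ref{th:pop}). The bias is computed exactly for all $\lambda$ and $\mu$ (Theorem \ref{th:bias}).
\item We show that the orders $D_2/n$ and $D_1/n$ cannot be improved (Proposition \ref{prop:lower}). In particular, a new leading term is necessary once $D_1\gtrsim n$.
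\end{itemize}

\noindent\textbf{Notation.}\quad
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_\F$ for the Frobenius norm, and $\ii$ for the imaginary unit. Real and imaginary parts are taken entrywise, and $\top$ does not conjugate. For a random vector, $\|\bV\|_{\psi_1}$ is the largest sub-exponential Orlicz norm of $\by^\top\bV$ over unit vectors $\by$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $C_X$ from Assumption \ref{as:X}. Throughout, $\delta\in(0,1)$ and
\[
\tau=\sqrt{2\lambda},\qquad x=\log(4/\delta).
\]

\noindent\textbf{Paper organization.}\quad
Section \ref{sec:stat} contains the results. Section \ref{sec:comp} reduces \eqref{eq:obj} to one scalar equation. The three theorems are proved in Sections \ref{sec:pbias}--\ref{sec:pmain}, and the supporting statements in the appendices.

\section{Statistical properties of the estimate}\label{sec:stat}

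The next two conditions are Assumptions 2.1 and 2.2 of \citet{nps25}. The first is written in an equivalent form, which changes $C_X$ by an absolute factor. Let $\bxi_i=\Sigma^{-1/2}\bX_i$.

\begin{As}\label{as:X}
For every $M\in\R^{d\times d}$, $\|\bxi_1^\top M\bxi_1-\Tr M\|_{\psi_1}\le C_X\|M\|_\F$.
\end{As}
\begin{As}\label{as:noise}
$\E(\eps_1\mid\bX_1)=0$ and $\sigma=\|\bxi_1\eps_1\|_{\psi_1}<\infty$.
\end{As}

Taking $M$ of rank one shows that $\bxi_1$ is sub-Gaussian. The noise may depend on the design.

All our bounds use the following quantities, attached to a complex number $\kappa\ne0$ with $\Re\kappa\ge0$:
\begin{equation}\label{eq:defs}
\begin{gathered}
T=\Sigma(\Sigma+\kappa I)^{-1},\qquad D_p=\sum_{j=1}^d\frac{\sigma_j^p}{|\sigma_j+\kappa|^p},\qquad
\gamma_p=\sqrt{\frac{D_p+x}n}\quad(p=1,2),\qquad \gamma_0=\sqrt{\frac xn},\\
\bbe=\Sigma^{1/2}(I-T)\bth^\circ,\qquad v=\sigma+\|\bbe\|,\qquad R=\|T\bth^\circ\|+\frac{v\gamma_1}{\sqrt{|\kappa|}} .
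\end{gathered}
\end{equation}
Here $T\bth^\circ$ is the population ridge solution with penalty $\kappa$, and $v$ bounds the size of its residuals. The number $R$ will bound the Euclidean norm of the estimate. Since $\|\bbe\|\le\sqrt{|\kappa|}\,\|\bth^\circ\|$, we have $R\lesssim\|\bth^\circ\|+\sigma\gamma_1/\sqrt{|\kappa|}$ whenever $\gamma_1\lesssim1$. The linearized ridge estimate is
\begin{equation}\label{eq:ell}
\bl_\kappa=T\bth^\circ+(\Sigma+\kappa I)^{-1}\Big(\bU+(\hS-\Sigma)(I-T)\bth^\circ\Big).
\end{equation}
It is an average of $n$ i.i.d.\ vectors. For $\kappa=\ii\tau$ one has $(I-T)\bth^\circ=-\bb_\lambda-\ii\Sigma\bb_\lambda/\tau$, and therefore
\begin{equation}\label{eq:match}
\Re\bl_{\ii\tau}=\bth^\circ+\bb_\lambda+(\Sigma^2+2\lambda I)^{-1}\bze .
\end{equation}
So the leading term of \citet{nps25} corresponds to a purely imaginary penalty. We first sharpen their two theorems without changing this term.

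\begin{Th}\label{th:bias}
For all $\lambda>0$ and $\mu\in(0,\infty]$ there is $\lambda^*>0$ with $|\lambda^*/\lambda-1|\le\|\bth^\circ\|^2/(2\mu^2)$ such that $\bth^*-\bth^\circ=\bb_{\lambda^*}$. For every $s\in\R$,
\[
\|\Sigma^s(\bth^*-\bth^\circ-\bb_\lambda)\|\le\frac{\|\bth^\circ\|^2}{2\mu^2}\,\|\Sigma^s\bb_\lambda\| .
\]
If $\bth^\circ\neq\mathbf 0$ and $\mu<\infty$, the ratio of the two sides tends to one as $\lambda\to0$.
\end{Th}

\begin{Th}\label{th:pop}
Let Assumptions \ref{as:X} and \ref{as:noise} hold, and take $\kappa=\ii\tau$ in \eqref{eq:defs}. If $\gamma_1\le c$ and $R\le c\mu$, then, with probability at least $1-\delta$,
\begin{equation}\label{eq:pop}
\Big\|\Sigma^{1/2}\Big(\widehat\bth-\bth^*-(\Sigma^2+2\lambda I)^{-1}\bze\Big)\Big\|\le Cv\gamma_1\Big(\gamma_1+\frac{R^2}{\mu^2}\Big).
\end{equation}
\end{Th}

The proofs are given in Sections \ref{sec:pbias} and \ref{sec:ppop}. The bias bound of \citet[Theorem 2.3]{nps25} is of order $1/\mu$, covers only $s=0$, and needs the last condition in \eqref{eq:old}. As for Theorem \ref{th:pop}, note that $D_1\le\Tr\Sigma/\tau$. Hence the hypotheses of \citet[Theorem 2.4]{nps25} give $\gamma_1^2\lesssim\sqrt{\ttr(\Sigma)/n}+x/n$ and $R\lesssim\|\bth^\circ\|$, so they imply ours up to the values of the constants. Their remainder is at least of order
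\[
\tilde v\tilde\gamma\bigg(\sqrt{\frac{\|\Sigma\|}\tau}\,\tilde\gamma+\frac{\|\bth^\circ\|^2}{\mu^2}\bigg),
\qquad \tilde v=\sigma+\|\Sigma\|^{1/2}\|\bth^\circ\|,\qquad \tilde\gamma^2=\frac{\|\Sigma\|}\tau\cdot\frac{\ttr(\Sigma)^2+x}n .
\]
In the nontrivial range $\tau\le\|\Sigma\|$ we have $v\le\tilde v$ and $\gamma_1\le\tilde\gamma$, so \eqref{eq:pop} is smaller term by term.

For example, let $\sigma_j=j^{-\alpha}$ with $\alpha>1$, and let $d\ge n$, $\|\bth^\circ\|\le1$, $\sigma\le1$. Take $\tau=n^{-\alpha/(\alpha+1)}$ and a large constant $\mu$. Then $\gamma_1^2=O(\tau)$ and $R=O(1)$. The two theorems and Lemma \ref{lem:mean} give the excess risk $O(n^{-\alpha/(\alpha+1)})$, which is the minimax rate \citep{caponnetto07}. Under \eqref{eq:old}, the worst-case squared bias alone is at least of order $n^{-1/2}$.

\medskip
To go beyond $D_1\ll n$, we move $\kappa$ off the imaginary axis. For $t>0$, let $\kappa(t)$ be the solution of
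\begin{equation}\label{eq:kappa}
\kappa\Big(1-\frac1n\Tr\Sigma(\Sigma+\kappa I)^{-1}\Big)=\ii t,\qquad \Im\kappa>0 .
\end{equation}
This is the Marchenko--Pastur equation for $1/\bar\kappa$ at the point $\ii t$. Its solution exists, is unique and is continuous in $t$ \citep{silverstein95}. It is the analytic continuation of the effective regularization of \citet{cheng24}, as used by \citet{cheng26}. Let $D_{\Re}=\|\Re T\|_\F^2$.

\begin{Lem}\label{lem:kappa}
For every $t>0$ and $\kappa=\kappa(t)$:
\begin{itemize}
\item[(i)] $\Re\kappa>0$, $\Im\kappa\ge t$, $|\Tr T|\le n$, $D_2<n$ and $D_1\le\sqrt2\,n$;
\item[(ii)] $D_2\le\sum_j\sigma_j^2/(\sigma_j^2+t^2)$, and $D_2\le k+5n^2\sum_{j>k}\sigma_j^2\big/\big(\sum_{j>k}\sigma_j\big)^2$ for all $0\le k<d$;
\item[(iii)] $D_{\Re}\le D_2\le\frac32\sqrt{nD_{\Re}}$.
\end{itemize}
\end{Lem}

The proof is in Appendix \ref{app:kappa}. It remains to choose $t$, and here $\mu$ enters. For $a,b\ge0$ put
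\[
\Gamma(a,b)=\frac{2\mu^2+a}{\sqrt{2\mu^2(2\mu^2+a+b)}},
\]
with $\Gamma\equiv1$ for $\mu=\infty$. Let $t_0$ be any solution of the deterministic equation
\begin{equation}\label{eq:t0}
t_0=\tau\,\Gamma(a_0,b_0),\qquad a_0=\E\|\Re\bl_{\kappa(t_0)}\|^2,\quad b_0=\E\|\Im\bl_{\kappa(t_0)}\|^2,
\end{equation}
and set $\mu_0=\mu t_0/\tau$. A solution exists: both expectations are bounded continuous functions of $t_0$, so $\tau\Gamma(a_0,b_0)$ stays in a compact subset of $(0,\infty)$. We can now state the main result.

\begin{Th}\label{th:main}
Let Assumptions \ref{as:X} and \ref{as:noise} hold, and let $\lambda>0$, $\mu\in(0,\infty]$ and $x\le n^{1/3}$. Take $\kappa=\kappa(t_0)$ in \eqref{eq:defs}, and put
\[
\bar\gamma=\gamma_0+\min\{\gamma_1\gamma_2,\ \gamma_2^2/\gamma_1\}\le\gamma_0+\gamma_2^{3/2}.
\]
Suppose that
\begin{equation}\label{eq:cond}
\gamma_2\le c\qquad\text{and}\qquad Rv\bar\gamma\le c\,\mu_0^2\sqrt{|\kappa|}.
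\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\big\|\Sigma^{1/2}\big(\widehat\bth-\Re\bl_\kappa\big)\big\|\le C\bigg(v\,\frac{D_2+x}n+\diamondsuit_\mu\bigg),
\qquad \diamondsuit_\mu=\frac{t_0}{|\kappa|}\cdot\frac{R^2}{\mu_0^2}\cdot v\bar\gamma .
\end{equation}
\end{Th}

The proof occupies Section \ref{sec:pmain}. The random part of $\Sigma^{1/2}\bl_\kappa$ is $O(v\gamma_2)$, so the first term in \eqref{eq:main} is of second order. Since $t_0\le|\kappa|$, the term $\diamondsuit_\mu$ is also $o(v\gamma_2)$ if $\mu_0\gtrsim R$ and $x\ll D_2\ll n$. For $\mu=\infty$ it vanishes, $t_0=\tau$, and the second condition in \eqref{eq:cond} is void.

By Lemma \ref{lem:kappa}(iii), $D_2/n$ is small if and only if $D_{\Re}/n$ is small. For independent noise, $D_{\Re}/n$ is the contribution of the noise to the excess risk of $\Re\bl_\kappa$, divided by the noise variance. Thus the first condition in \eqref{eq:cond} only asks that the leading term have a small variance. Suppose now that $k\ll n$ and $(\sum_{j>k}\sigma_j)^2\gg n\sum_{j>k}\sigma_j^2$ for some $k$, as in the benign overfitting criterion of \citet{bartlett20}. By Lemma \ref{lem:kappa}(ii), this condition then holds \emph{for every} $\lambda>0$. The effective rank may be arbitrarily larger than $n$.

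\begin{Rem}
The second condition in \eqref{eq:cond} holds if $\mu\ge CR$. Indeed, $a_0+b_0\lesssim R^2$ by Lemma \ref{lem:norm}, so $\mu_0\asymp\mu$, while $v\bar\gamma\le2v\gamma_1\le2R\sqrt{|\kappa|}$. Smaller $\mu$ are covered as well, because for every $\mu>0$
\[
2\mu_0^2=\frac{(2\mu^2+a_0)^2}{2\mu^2+a_0+b_0}\ge\frac{a_0^2}{a_0+b_0}.
\]
If $a_0\asymp R^2$, this gives $\mu_0\gtrsim R$ however small $\mu$ is. In that case \eqref{eq:cond} holds once $\gamma_2$ and $x/D_1$ are small enough.
\end{Rem}

In Appendix \ref{app:co} we deduce a two-sided risk bound.

\begin{Co}\label{co:risk}
Under the conditions of Theorem \ref{th:main}, with probability at least $1-2\delta$,
\[
\Big|\|\Sigma^{1/2}(\widehat\bth-\bth^\circ)\|-\|\Re\bbe\|\Big|
\lesssim\big(\sigma+\|\Re\bbe\|\big)\sqrt{\frac{D_{\Re}+x}n}+\|\Im\bbe\|\sqrt{\frac{D_2+x}n}+\diamondsuit_\mu .
\]
\end{Co}

To compare with \citet[Corollary 2.7]{nps25}, let $k^*=\max\{k:\sigma_k\ge\tau\}$ and $r_p=\sum_{j>k^*}(\sigma_j/\sigma_{k^*+1})^p$. At $\kappa=\ii\tau$ we have $\Re\bbe=-\Sigma^{1/2}\bb_\lambda$, $\Im\bbe=-\Sigma^{3/2}\bb_\lambda/\tau$, $D_{\Re}\le k^*+r_4$ and $D_2\le k^*+r_2$. So the leading terms above are theirs, evaluated at the effective penalty. Their additional term of order $\lambda^{-3/4}\ttr(\Sigma)^2/n$ has no counterpart here.

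Finally, the remainders have the right order. The next statement is proved in Appendix \ref{app:lower}.

\begin{Prop}\label{prop:lower}
Let $\mu=\infty$. In both statements, $C_X$ and all other constants are absolute.
\begin{itemize}
\item[(i)] For all $1\le d\le n/2$ there are a model and $\lambda>0$ with $v\asymp1$ and $D_2\asymp d$ at $\kappa=\kappa(\tau)$, such that the left-hand side of \eqref{eq:main} is at least $cvD_2/n$ with probability at least $c$.
\item[(ii)] For all $n\ge1$ and $g\ge1/n$ there are a model and $\lambda>0$ with $v\asymp1$, $D_1\asymp gn$ and $D_2\le1$ at $\kappa=\ii\tau$, such that the left-hand side of \eqref{eq:pop} is at least $cv\min\{D_1/n,1\}$ with probability at least $1/2$.
\end{itemize}
\end{Prop}

By (i), the remainder can be as large as the linear term when $D_2\asymp n$. In the models of (ii) with $g=1$, the leading term \eqref{eq:match} has an error of constant order, whereas $\Re\bl_{\kappa(\tau)}$ has error $O(x/n)$. We do not claim that the terms depending on $\mu$, or the range $x\le n^{1/3}$ in Theorem \ref{th:main}, are optimal.

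\section{Computational aspects}\label{sec:comp}

Once $\bet$ is eliminated, \eqref{eq:obj} is a Tikhonov-regularized total least squares problem. The link between regularized total least squares and ordinary Tikhonov regularization goes back to \citet{golub99}, and \citet{beck06} reduced the penalized problem to a unimodal problem in one variable. We need the following form of this reduction. For $t>0$ let
\[
\bw(t)=(\hS+\ii tI)^{-1}\bZ,\qquad a(t)=\|\Re\bw(t)\|^2,\qquad b(t)=\|\Im\bw(t)\|^2 .
\]

\begin{Lem}\label{lem:rep}
For all $\lambda>0$ and $\mu\in(0,\infty]$, the equation $t=\tau\Gamma(a(t),b(t))$ has a unique root $\widehat t>0$, and
\[
\widehat\bth=\Re\bw(\widehat t\,)=(\hS^2+\widehat t^{\,2}I)^{-1}\hS\bZ .
\]
\end{Lem}

The function $t/\Gamma(a(t),b(t))$ is increasing. Hence the global minimizer of \eqref{eq:obj} can be found, for any data, by one eigendecomposition and a bisection. The next lemma locates the root from the values of $a$ and $b$ at a single point. Because of it, we never need bounds that are uniform in $t$.

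\begin{Lem}\label{lem:root}
For arbitrary $a_0,b_0\ge0$, put $t_0=\tau\Gamma(a_0,b_0)$, $\mu_0=\mu t_0/\tau$ and $E=|a(t_0)-a_0|+|b(t_0)-b_0|$. If $E\le\mu_0^2/500$, then $\widehat t\in[t_0/2,2t_0]$ and $|\widehat t-t_0|\lesssim t_0E/\mu_0^2$.
\end{Lem}

Both lemmata are proved in Appendix \ref{app:scalar}. They use only that $\hS$ is positive semidefinite and that $\bZ$ lies in its range. They therefore apply to the pair $(\Sigma,\Sigma\bth^\circ)$ too, and we denote the corresponding root by $t^*$.

\section{Proof of Theorem \ref{th:bias}}\label{sec:pbias}

By Lemma \ref{lem:rep}, $\bth^*=(\Sigma^2+2\lambda^*I)^{-1}\Sigma^2\bth^\circ=\bth^\circ+\bb_{\lambda^*}$ with $\lambda^*=(t^*)^2/2$. Moreover $\lambda^*/\lambda=\Gamma(a,b)^2$, where $a$ and $b$ are the squared norms of the real and imaginary parts of $\Sigma(\Sigma+\ii t^*I)^{-1}\bth^\circ$. We have $a+b\le\|\bth^\circ\|^2$ and
\[
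\Big(1+\frac b{2\mu^2}\Big)^{-1}\le\Gamma(a,b)^2\le1+\frac a{2\mu^2}.
\]
This gives the bound on $\lambda^*/\lambda$. The norm bound follows from the identity
\[
\bb_{\lambda^*}-\bb_\lambda=(\lambda^*/\lambda-1)\,\Sigma^2(\Sigma^2+2\lambda^*I)^{-1}\bb_\lambda .
\]
As $\lambda\to0$, we have $\lambda^*\to0$, $a\to\|\bth^\circ\|^2$ and $b\to0$. Thus $\lambda^*/\lambda-1\to\|\bth^\circ\|^2/(2\mu^2)$, which proves the last claim. \qed

\section{Proof of Theorem \ref{th:pop}}\label{sec:ppop}

We first fix notation for all remaining proofs. The assumptions are invariant under rotations, so we take $\Sigma$ diagonal. Let $W\in\R^{n\times d}$ have rows $\bxi_i^\top/\sqrt n$, and let $\Delta=W^\top W-I$ and $\bu^\circ=\Sigma^{1/2}\bth^\circ$. Given $\kappa$, write $T_j$ for the diagonal entries of $T$, and put
\[
P=\operatorname{diag}(|T_j|^{1/2}),\qquad e_i=\eps_i+\bxi_i^\top\bbe,\qquad \bom_i=\bxi_ie_i-\bbe,\qquad \bom=\frac1n\sum_i\bom_i=\Sigma^{-1/2}\bU+\Delta\bbe .
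\]
The vectors $\bom_i$ are i.i.d.\ and centered, and $\|\bxi_ie_i\|_{\psi_1}+\|\bom_i\|_{\psi_1}\lesssim v$. Since $|\sigma_j+\kappa|\ge\sigma_j\vee|\kappa|$,
\begin{equation}\label{eq:basic}
\|P\|\le1,\qquad \|\Sigma^{-1/2}P\|\le|\kappa|^{-1/2},\qquad \|\Sigma^{-1/2}T\by\|\le|\kappa|^{-1/2}\|P\by\|\quad\text{for all }\by .
\end{equation}
Also $\|P\|_\F^2=D_1$, $\|T\|_\F^2=D_2$ and $\Sigma^{1/2}\bl_\kappa=T(\bu^\circ+\bom)$. We say that a bound holds \emph{with high probability} if it fails with probability at most $\delta/100$. By Markov's inequality, a bound in $L^x$ implies the same bound with high probability, up to a constant factor. Each theorem uses fewer than $100$ such events.

The argument for a fixed penalty in Step 2 is a complex version of the usual one for ridge regression \citep{caponnetto07,hsu12}.

\medskip\noindent\textbf{Step 1: the population root.}\quad
Apply Lemma \ref{lem:root} to $(\Sigma,\Sigma\bth^\circ)$ with $a_0=b_0=0$. Then $E=\|T\bth^\circ\|^2\le R^2$, so $t^*\in[\tau/2,2\tau]$ and $|t^*/\tau-1|\lesssim R^2/\mu^2$. We mark the objects built from $\kappa=\ii t^*$ by a subscript $*$. Since $|\sigma_j+\ii t^*|\asymp|\sigma_j+\ii\tau|$, the numbers $\gamma_1$, $v$, $R$ change by at most constant factors under this replacement.

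\medskip\noindent\textbf{Step 2: linearization at $t^*$.}\quad
By Lemmata \ref{lem:mean} and \ref{lem:cov}, with high probability $\|P_*\bom_*\|\lesssim v\gamma_1$ and $\|P_*\Delta P_*\|\le C\gamma_1\le1/2$. Write $T_*=P_*OP_*$ with a diagonal unitary $O$. Then
\[
\Sigma^{1/2}(\hS+\ii t^*I)^{-1}\Sigma^{1/2}=(T_*^{-1}+\Delta)^{-1}=P_*HP_*,\qquad H=(O^{-1}+P_*\Delta P_*)^{-1},
\]
where $\|H\|\le2$ and $\|H-O\|\lesssim\gamma_1$. Since $\bw(t^*)-T_*\bth^\circ=(\hS+\ii t^*I)^{-1}\Sigma^{1/2}\bom_*$, we get from \eqref{eq:basic}
\begin{equation}\label{eq:A1}
\|\Sigma^{1/2}(\bw(t^*)-T_*\bth^\circ)-T_*\bom_*\|\lesssim v\gamma_1^2,\qquad
\|\bw(t^*)-T_*\bth^\circ\|\lesssim v\gamma_1/\sqrt\tau\le R,
\end{equation}
and also $\|\Sigma^{1/2}(\hS+\ii t^*I)^{-1}\|\lesssim\tau^{-1/2}$.

\medskip\noindent\textbf{Step 3: from $t^*$ to $\widehat t$.}\quad
Apply Lemma \ref{lem:root} to the data with $a_0=\|\Re T_*\bth^\circ\|^2$ and $b_0=\|\Im T_*\bth^\circ\|^2$. Then $t_0=t^*$, $\mu_0\asymp\mu$, and $E\lesssim Rv\gamma_1/\sqrt\tau\le R^2$ by \eqref{eq:A1}. Hence $\widehat t\in[t^*/2,2t^*]$, so that $\|\bw(\widehat t\,)\|\le2\|\bw(t^*)\|\lesssim R$. The resolvent identity gives
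\begin{equation}\label{eq:A2}
\|\Sigma^{1/2}(\bw(\widehat t\,)-\bw(t^*))\|\le|\widehat t-t^*|\,\|\Sigma^{1/2}(\hS+\ii t^*I)^{-1}\|\,\|\bw(\widehat t\,)\|\lesssim\frac{R^2}{\mu^2}\,v\gamma_1 .
\end{equation}

\noindent\textbf{Step 4: the leading term.}\quad
We have $T_*-T=(1-t^*/\tau)T_*(I-T)$, and hence $\bbe_*-\bbe=-(1-t^*/\tau)T_*\bbe$. Therefore
\[
T_*\bom_*-T\bom=(1-t^*/\tau)\big[(I-T)T_*\bom_*-T\Delta T_*\bbe\big].
\]
As $\|T\Delta T_*\|\lesssim\|P_*\Delta P_*\|$, this vector has norm $\lesssim v\gamma_1R^2/\mu^2$. Combine this with \eqref{eq:A1} and \eqref{eq:A2}, and take real parts. Since $\Re\bw(\widehat t\,)=\widehat\bth$, $\Re T_*\bth^\circ=\bth^*$, and $\Re(T\bom)=\Sigma^{1/2}(\Sigma^2+2\lambda I)^{-1}\bze$ by \eqref{eq:match}, we obtain \eqref{eq:pop}. \qed

\section{Proof of Theorem \ref{th:main}}\label{sec:pmain}

Now $D_1$ may be of order $n$. Then $\|P\Delta P\|$ is not small, and the argument of Section \ref{sec:ppop} fails. Instead, we write linear equations for the estimate and its residual vector, and show that they are stable as soon as $\gamma_2$ is small. We then give an approximate solution whose defect is essentially a degenerate $U$-statistic. The last two steps treat the random parameter $\widehat t$.

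Throughout, $\kappa=\kappa(t_0)$ and $q=\Tr T/n$, so that $\ii t_0/\kappa=1-q$. By Lemma \ref{lem:kappa}, $|q|\le1\wedge\gamma_1^2$ and $\gamma_0\le\gamma_2\le\gamma_1\le2$. The symbol $\sharp$ stands for either the transpose or the conjugate transpose, and statements with $\sharp$ hold for both choices.

\medskip\noindent\textbf{Step 1: a stable linear system.}\quad
Like \citet{bartlett20}, we split the spectrum in two, but we do so at the level $|T_j|=\gamma_2$. Let $\Pi$ be the projector onto the coordinates with $|T_j|>\gamma_2$, and set
\[
T_+=T\Pi,\qquad T_-=T-T_+,\qquad G=WT_-W^\top-qI,\qquad \pi_i=(\bxi_i^\top T\bxi_i-\Tr T)/n .
\]
The four lemmata of this section are stated under the conditions of Theorem \ref{th:main} and proved in Appendix \ref{app:main}.

\begin{Lem}\label{lem:event}
Each of the following holds with high probability:
\begin{itemize}
\item[(a)] $\|W\Pi\|+\|WP\|\lesssim1$ and $\|T\Delta T\|+\|WT_-\|+\|G\|\lesssim\gamma_2$;
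\item[(b)] $\max_i|\pi_i|\lesssim\sqrt{D_2}\,(x+\log n)/n\lesssim\gamma_2$;
\item[(c)] $\|T\bom\|\lesssim v\gamma_2$ and $\|P\bom\|\lesssim v\gamma_1$;
\item[(d)] there is $\be\in\bbC^n$ with $W^\top\be=\bom+\bbe$ and $\|\be\|\lesssim v$. If $d>n$, one can take $\be=(e_1,\dots,e_n)^\top/\sqrt n$.
\end{itemize}
\end{Lem}

We work on these events, with the stated choice of $\be$ if $d>n$.

\begin{Lem}\label{lem:stab}
On the event (a), let $\br,\bff\in\bbC^d$ and $\bs,\bg\in\bbC^n$ be any vectors with
\begin{equation}\label{eq:sys}
\br=T(\br+W^\top\bs+\bff),\qquad \bs=q\bs-W\br+\bg .
\end{equation}
Then, with $\tilde\bg=\bg-WT_-\bff$,
\[
\|\br\|\lesssim\|T\bff\|+\|TW^\top\tilde\bg\|+\gamma_2\|\tilde\bg\|,\qquad \|\br\|+\|\bs\|\lesssim\|T\bff\|+\|\tilde\bg\| .
\]
\end{Lem}

Put $\by=\be+WT\bu^\circ$, so that $\Sigma^{1/2}W^\top\by=\bZ$. For $t>0$ define
\[
\bu(t)=\Sigma^{1/2}\bw(t),\qquad \bal(t)=\kappa\,(W\Sigma W^\top+\ii tI)^{-1}\by .
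\]
Since $\hS=\Sigma^{1/2}W^\top W\Sigma^{1/2}$, we have $\kappa\bu=\Sigma W^\top\bal$ and $(\ii t/\kappa)\bal=\by-W\bu$. Equivalently,
\begin{equation}\label{eq:fp}
\bu=T(\bu+W^\top\bal),\qquad \bal=q\bal-W\bu+\by-\frac{\ii(t-t_0)}\kappa\,\bal .
\end{equation}
At $t=t_0$ these are the fixed point equations of approximate message passing \citep{donoho09}, with Onsager coefficient $q$.

\medskip\noindent\textbf{Step 2: an approximate solution.}\quad
Set
\[
\brho=q\be-WT\bom,\qquad \bff=T\bom+W^\top\brho,\qquad \br=\bu(t_0)-T(\bu^\circ+\bom),\qquad \bs=\bal(t_0)-\be-\brho .
\]
Substitute these into \eqref{eq:fp} and use $W^\top\be=\bom+\bbe$ and $T\bu^\circ+\bbe=\bu^\circ$. This shows that $(\br,\bs)$ solves \eqref{eq:sys} with this $\bff$ and $\bg=q\brho$. Furthermore,
\[
\brho=-G\be-W\Pi\,T\bom+WT_-\bbe,\qquad \tilde\bg=-G\brho-WT_-\,T\bom .
\]
By Lemma \ref{lem:event}, $\|\brho\|\lesssim v\gamma_2$ and $\|\tilde\bg\|\lesssim v\gamma_2^2$. Operator norms would only give $\|T\bff\|\lesssim v\gamma_2$. The next lemma gains a second factor $\gamma_2$, because the term $q\be$ cancels the diagonal of a double sum.

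\begin{Lem}\label{lem:second}
With high probability, $\|T\bff\|\lesssim v\gamma_2^2$, $\|P\bff\|\lesssim v\gamma_1\gamma_2$ and $|q|\,|\be^\sharp\brho|\lesssim v^2(\gamma_2^2+\gamma_1^2\gamma_0)$.
\end{Lem}

Note that $\br=\Sigma^{1/2}(\bw(t_0)-\bl_\kappa)$. Lemma \ref{lem:stab} now yields
\begin{equation}\label{eq:B1}
\|\br\|+\|\bs\|\lesssim v\gamma_2^2 .
\end{equation}
For $\mu=\infty$ we have $\widehat t=t_0$, and the proof is complete. Let $\mu<\infty$.

\medskip\noindent\textbf{Step 3: the Euclidean norms.}\quad
By the first equation in \eqref{eq:sys} and by \eqref{eq:basic},
\begin{equation}\label{eq:B2}
\|\Sigma^{-1/2}\br\|\le|\kappa|^{-1/2}\big(\|\br\|+\|WP\|\|\bs\|+\|P\bff\|\big)\lesssim\frac{v\gamma_1\gamma_2}{\sqrt{|\kappa|}}\le\gamma_2R .
\end{equation}
Similarly, $\|\bl_\kappa\|\le\|T\bth^\circ\|+|\kappa|^{-1/2}\|P\bom\|\lesssim R$. Hence $\|\bw(t_0)\|\lesssim R$ and
\[
|\bl_\kappa^\sharp\Sigma^{-1/2}\br|\lesssim\frac{Rv}{\sqrt{|\kappa|}}\,\gamma_1\gamma_2 .
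\]
There is a second bound for this product. Since $\kappa\Sigma^{-1}T=I-T$, we have $\kappa\Sigma^{-1/2}\bl_\kappa=W^\top\be-T\bom$. By \eqref{eq:sys}, $W\br=q\brho-(1-q)\bs$. Thus \eqref{eq:B1} and Lemma \ref{lem:second} give
\[
|\bl_\kappa^\sharp\Sigma^{-1/2}\br|=\frac{|\be^\sharp W\br-(T\bom)^\sharp\br|}{|\kappa|}\lesssim\frac{v^2(\gamma_2^2+\gamma_1^2\gamma_0)}{|\kappa|}\lesssim\frac{Rv}{\sqrt{|\kappa|}}\Big(\frac{\gamma_2^2}{\gamma_1}+\gamma_0\Big).
\]
By \eqref{eq:B2}, $\|\Sigma^{-1/2}\br\|^2\lesssim Rv\gamma_1\gamma_2^2/\sqrt{|\kappa|}$, and $\gamma_1\gamma_2^2\lesssim\bar\gamma$. Altogether,
\[
|\bw(t_0)^\sharp\bw(t_0)-\bl_\kappa^\sharp\bl_\kappa|\lesssim Rv\bar\gamma/\sqrt{|\kappa|}.
\]

\begin{Lem}\label{lem:norm}
One always has $\E\|\bl_\kappa\|^2\lesssim R^2$. With high probability, $|\bl_\kappa^\sharp\bl_\kappa-\E\bl_\kappa^\sharp\bl_\kappa|\lesssim Rv\gamma_0/\sqrt{|\kappa|}$.
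\end{Lem}

For any complex vector $\bp$, the numbers $\|\Re\bp\|^2$ and $\|\Im\bp\|^2$ equal $(\|\bp\|^2\pm\Re(\bp^\top\bp))/2$. Therefore, with $a_0,b_0$ from \eqref{eq:t0},
\begin{equation}\label{eq:B3}
E=|a(t_0)-a_0|+|b(t_0)-b_0|\lesssim Rv\bar\gamma/\sqrt{|\kappa|}.
\end{equation}

\noindent\textbf{Step 4: from $t_0$ to $\widehat t$.}\quad
By \eqref{eq:cond} and \eqref{eq:B3}, Lemma \ref{lem:root} applies. It gives $\widehat t\in[t_0/2,2t_0]$ and $|\widehat t-t_0|\lesssim t_0E/\mu_0^2$. By the spectral theorem,
\[
\|\bw(\widehat t\,)\|\le2\|\bw(t_0)\|\lesssim R,\qquad \|\bal(\widehat t\,)\|\le2\|\bal(t_0)\|=2\|\be+\brho+\bs\|\lesssim v .
\]
By \eqref{eq:fp}, the differences $\bu(\widehat t\,)-\bu(t_0)$ and $\bal(\widehat t\,)-\bal(t_0)$ solve \eqref{eq:sys} with $\bff=\mathbf 0$ and $\bg=-\ii(\widehat t-t_0)\bal(\widehat t\,)/\kappa$. The first equation in \eqref{eq:fp} also shows that
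\[
\|TW^\top\bal(\widehat t\,)\|=\|(I-T)\Sigma^{1/2}\bw(\widehat t\,)\|\le\sqrt{|\kappa|}\,\|\bw(\widehat t\,)\|\lesssim\sqrt{|\kappa|}\,R .
\]
Since $v\gamma_2\le\sqrt{|\kappa|}R$, the first bound of Lemma \ref{lem:stab} yields
\[
\|\bu(\widehat t\,)-\bu(t_0)\|\lesssim\frac{|\widehat t-t_0|}{|\kappa|}\big(\sqrt{|\kappa|}\,R+v\gamma_2\big)\lesssim\frac{t_0ER}{\mu_0^2\sqrt{|\kappa|}}\lesssim\diamondsuit_\mu .
\]
Finally, $\Sigma^{1/2}(\widehat\bth-\Re\bl_\kappa)=\Re\big(\br+\bu(\widehat t\,)-\bu(t_0)\big)$, and \eqref{eq:main} follows from \eqref{eq:B1}. \qed

\appendix

\section{Auxiliary results: the scalar equation}\label{app:scalar}

Both lemmata are immediate for $\mu=\infty$. Let $m=2\mu^2<\infty$.

\subsection{Proof of Lemma \ref{lem:rep}}

Let $s_j$ be the positive eigenvalues of $\hS$, and let $z_j$ be the corresponding coordinates of $\bZ$. Then
\begin{equation}\label{eq:ab}
a(t)=\sum_j\frac{s_j^2z_j^2}{(s_j^2+t^2)^2},\qquad a(t)+b(t)=\sum_j\frac{z_j^2}{s_j^2+t^2}.
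\end{equation}
So $a$ and $b$ are bounded, $a'\le0$, and $t(a+b)'=-2b$. The function $\phi(t)=\log t-\log\Gamma(a(t),b(t))$ satisfies
\begin{equation}\label{eq:phi}
t\phi'(t)=1-\frac{ta'}{m+a}-\frac b{m+a+b}\ge\frac{m+a}{m+a+b}>0 .
\end{equation}
Hence $\phi$ increases from $-\infty$ to $+\infty$, and the equation $\phi(t)=\log\tau$ has a unique root.

Minimizing $4\mathtt L$ over $\bet$ gives $\|\bZ-A\bth\|^2+m\|A-\hS\|_\F^2+\tau^2\|\bth\|^2$. The minimum of this over $A$ is attained at $\hS+(\bZ-\hS\bth)\bth^\top/(m+\|\bth\|^2)$ and equals
\[
F(\bth)=\|\bZ-\hS\bth\|^2/h+m\tau^2(h-1),\qquad h=1+\|\bth\|^2/m .
\]
For any $t>0$ we have $\|\bZ-\hS\bth\|^2+t^2\|\bth\|^2\ge t^2\|\bw(t)\|^2$, with equality exactly at $\bth=\Re\bw(t)$. With $Q=t\sqrt{1+\|\bw(t)\|^2/m}$, this reads $\|\bZ-\hS\bth\|^2\ge m(Q^2-t^2h)$. Thus
\[
F(\bth)/m\ge Q^2/h+\tau^2h-t^2-\tau^2\ge2\tau Q-t^2-\tau^2 .
\]
The last expression does not depend on $\bth$. Equality holds if and only if $\bth=\Re\bw(t)$ and $\tau h=Q$. For $t=\widehat t$ the first of these conditions implies the second, by the definition of $\Gamma$. So $\Re\bw(\widehat t\,)$ is the unique minimizer of $F$. \qed

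\subsection{Proof of Lemma \ref{lem:root}}

Let $M=m+a_0$. Then $2\mu_0^2=M^2/(M+b_0)\le M$, so $E\le M/2$. The ratios $(m+a(t_0))/M$ and $(m+a(t_0)+b(t_0))/(M+b_0)$ differ from one by at most $E/M$. Hence $|\phi(t_0)-\log\tau|\le3E/M$. For $t\in[t_0/2,2t_0]$, \eqref{eq:ab} gives $a(t)\ge a(t_0)/16$ and $(a+b)(t)\le4(a+b)(t_0)$. By \eqref{eq:phi}, on this interval
\[
t\phi'(t)\ge\frac1{64}\cdot\frac13\cdot\frac M{M+b_0}=\frac{\mu_0^2}{96M}.
\]
Since $288E/\mu_0^2<\log2$, the root lies in this interval, and $|\log(\widehat t/t_0)|\le288E/\mu_0^2$. \qed

\section{Properties of the effective penalty: proof of Lemma \ref{lem:kappa}}\label{app:kappa}

(i) Since $\kappa T_j=\kappa|T_j|^2+\sigma_j|1-T_j|^2$, equation \eqref{eq:kappa} takes the form
\[
\kappa(1-D_2/n)=\ii t+\frac1n\sum_j\sigma_j|1-T_j|^2 .
\]
The imaginary part gives $D_2<n$ and $\Im\kappa\ge t$. The real part gives $n\Re\kappa\ge\sum_j\sigma_j|1-T_j|^2>0$. Next, $|\Tr T|/n=|\kappa-\ii t|/|\kappa|\le1$. All $T_j$ lie in one quadrant, so $D_1\le\sqrt2\,|\Tr T|$.

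(ii) The first bound follows from $|\sigma_j+\kappa|^2\ge\sigma_j^2+t^2$. Let $S_p=\sum_{j>k}\sigma_j^p$. If $5nS_2>S_1^2$, the second bound follows from $D_2<n$. Otherwise, the Cauchy--Schwarz inequality gives
\[
S_1^2\le\sum_{j>k}\frac{\sigma_j}{\sigma_j+|\kappa|}\cdot\sum_{j>k}\sigma_j(\sigma_j+|\kappa|)\le\sqrt2\,n\,(S_2+|\kappa|S_1).
\]
Hence $|\kappa|\ge S_1/(2n)$, and $D_2\le k+S_2/|\kappa|^2\le k+4n^2S_2/S_1^2$.

(iii) The lower bound on $D_2$ is clear. We have $\Re T_j=|T_j|^2(1+\Re\kappa/\sigma_j)$, so $(\Re T_j)^2\ge|T_j|^4\max\{1,4\Re\kappa/\sigma_j\}$. Using $1\le|T_j|+|1-T_j|$ and the Cauchy--Schwarz inequality,
\[
D_2\le\sum_j|T_j|^3+\sum_j|T_j|^2|1-T_j|\le\sqrt{D_2D_{\Re}}+\Big(\sum_j\frac{|T_j|^4}{\sigma_j}\Big)^{1/2}(n\Re\kappa)^{1/2}\le\frac32\sqrt{nD_{\Re}} .
\]
\qed

\section{Concentration inequalities}\label{app:conc}

This appendix collects standard tools. Their complex versions follow by separating real and imaginary parts. For a matrix $M$ put $\gamma(M)=\sqrt{(\|M\|_\F^2+x)/n}$. The first lemma is a moment form of \citet[Theorem 2.6]{nps25}. Its proof is the PAC-Bayesian argument of \citet{catoni17} and \citet{zhivotovskiy24}.

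\begin{Lem}\label{lem:mean}
Let $\bV_1,\dots,\bV_n$ be i.i.d.\ centered vectors with $\|\bV_1\|_{\psi_1}\le s$. If $\|M\|\le1$ and $\gamma(M)\le2$, then the $L^x$ norm of $\|n^{-1}\sum_iM\bV_i\|$ is at most $Cs\gamma(M)$.
\end{Lem}
\begin{proof}
Let $k=n\gamma(M)^2$ and $\bS=c_1s^{-1}\gamma(M)\sum_i\bV_i$. For a small absolute constant $c_1$, the usual bound on sub-exponential moment generating functions gives $\E e^{\by^\top\bS}\le e^k$ whenever $\|\by\|\le2$. Let $\bg\sim\mathcal N(\mathbf 0,I/(2k))$ and $F=\E_\bg[e^{\bg^\top M\bS}\mathbf 1(\|M^\top\bg\|\le2)]$. Then $\E F\le e^k$. Shifting $\bg$ by a unit vector $\bp$ gives
\[
F\ge e^{\bp^\top M\bS-k}\,\E_\bg\big[e^{\bg^\top(M\bS-2k\bp)}\mathbf 1(\|M^\top\bg\|\le1)\big]\ge\tfrac12e^{\bp^\top M\bS-k},
\]
because the set $\{\|M^\top\bg\|\le1\}$ is symmetric and has probability at least $1/2$. Hence $\E e^{\|M\bS\|}\le2e^{2k}$. So the $L^x$ norm of $\|M\bS\|$ is $\lesssim k+x\le2k$.
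\end{proof}

\begin{Lem}[{\citealp[Theorem 9]{kl17}}]\label{lem:cov}
Under Assumption \ref{as:X}, let $M\ne0$ be a real matrix with $d$ rows, $u\ge1$ and $h=\|M\|_\F^2/\|M\|^2+u$. With probability at least $1-e^{-u}$, $\|M^\top\Delta M\|\lesssim\|M\|^2(\sqrt{h/n}+h/n)$.
\end{Lem}

No centering of $\bxi_i$ is needed here, since multiplying $\bxi_i$ by a random sign does not change $\Delta$. If $\|M\|\le1$ and $\gamma(M)\le2$, the lemma gives $\|M^\top\Delta M\|\lesssim\gamma(M)$ with high probability. From $\|WM\|^2\le\|M\|^2+\|M^\top\Delta M\|$ we also get, for $x\le n$,
\begin{equation}\label{eq:WM}
\big\|\,\|WM\|\,\big\|_{L^x}\lesssim\|M\|+\|M\|_\F/\sqrt n .
\end{equation}

\begin{Lem}\label{lem:dec}
Let $Z_1,\dots,Z_n,Z_1',\dots,Z_n'$ be i.i.d. Let the kernels $h_{ij}$ take values in a finite-dimensional normed space and have mean zero in each argument when the other is fixed. Then
$\|\sum_{i\ne j}h_{ij}(Z_i,Z_j)\|_{L^x}\le4\|\sum_{i,j}h_{ij}(Z_i,Z_j')\|_{L^x}$.
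\end{Lem}
\begin{proof}
We follow \citet[Section 6.1]{vershynin18}. The first sum is four times the average of $\sum_{i\in J,j\notin J}h_{ij}(Z_i,Z_j)$ over all subsets $J$ of $\{1,\dots,n\}$. For fixed $J$, replacing $Z_j$ by $Z_j'$ does not change the law of this sum. The result is the conditional expectation of the second sum given $(Z_i)_{i\in J}$ and $(Z_j')_{j\notin J}$. Apply Jensen's inequality.
\end{proof}

\begin{Lem}\label{lem:sq}
Let $\bV_i$ be i.i.d.\ with $\|\bV_1\|_{\psi_1}\le s$, and let $M$ be any matrix. Then $\E\|M\bV_1\|^2\lesssim s^2\|M\|_\F^2$. If $x\le n^{1/3}$, then with high probability
$|n^{-1}\sum_i\|M\bV_i\|^2-\E\|M\bV_1\|^2|\lesssim s^2\|M\|_\F^2\gamma_0$.
\end{Lem}
\begin{proof}
By Minkowski's inequality over the rows of $M$, the $L^p$ norm of $\|M\bV_1\|^2$ is $\lesssim s^2\|M\|_\F^2p^2$ for all $p\ge1$. By \citet[Theorem 3.1]{kc22}, a sum of $n$ independent centered variables with $L^p$ norms at most $Kp^2$ has absolute value at most $CK(\sqrt{nu}+u^2)$ with probability at least $1-2e^{-u}$. It remains to note that $x^2\le\sqrt{nx}$.
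\end{proof}

\section{Results from the proof of Theorem \ref{th:main}}\label{app:main}

A prime marks an object built from an independent copy of the sample.

\subsection{Proof of Lemma \ref{lem:event}}

Part (c) is Lemma \ref{lem:mean}. Part (b) follows from $\|\pi_i\|_{\psi_1}\lesssim\sqrt{D_2}/n$, the union bound, and $x+\log n\lesssim\sqrt n$.

(a) The definition of $\Pi$ gives
\[
\Tr\Pi\le D_2/\gamma_2^2\le n,\qquad |\Tr T_+|\le D_2/\gamma_2\le n\gamma_2,\qquad \|T_-\|\le\gamma_2,\qquad \|T_-\|_\F\le\gamma_2\sqrt n .
\]
Together with $D_1\le\sqrt2n$ and \eqref{eq:WM}, this bounds $W\Pi$, $WP$ and $WT_-$. Lemma \ref{lem:cov} bounds $\|T\Delta T\|=\|P^2\Delta P^2\|$. The diagonal entries of $G$ are $(\bxi_i^\top T_-\bxi_i-\Tr T_-)/n-\Tr T_+/n$, and they are all $O(\gamma_2)$ as in (b).

The norm of the off-diagonal part of $G$ does not change if the $\bxi_i$ are multiplied by signs. We may thus assume that they are centered. By Lemma \ref{lem:dec}, it suffices to bound $WAW'^\top$ in $L^x$ for $A=\Re T_-$ and $A=\Im T_-$. The matrix $AW'^\top$ has rank at most $n$. So \eqref{eq:WM}, applied first to $W$ and then to $W'$, gives
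\[
\big\|\,\|WAW'^\top\|\,\big\|_{L^x}\lesssim\big\|\,\|W'A\|\,\big\|_{L^x}\lesssim\gamma_2 .
\]

(d) Fix a small constant $c_0\le1$, and suppose first that $d\le c_0n$. By Lemmata \ref{lem:mean} and \ref{lem:cov} with $M=I$, with high probability $\|\Delta\|\le1/2$ and $\|\bom\|\lesssim v$. Take $\be=W(W^\top W)^{-1}(\bom+\bbe)$.

If $d>c_0n$, take $\be=(e_1,\dots,e_n)^\top/\sqrt n$. By Assumption \ref{as:X}, $\min_i\|\bxi_i\|^2\ge d/2$ outside an event of probability $2ne^{-\sqrt d/(2C_X)}$. This is at most $\delta/200$ when the constant $c$ in \eqref{eq:cond} is small, because $x\le n^{1/3}$ and $n\ge\gamma_2^{-2}\ge c^{-2}$. Then Lemma \ref{lem:sq} gives $\|\be\|^2\le\frac2{dn}\sum_i\|\bxi_ie_i\|^2\lesssim v^2$. \qed

\subsection{Proof of Lemma \ref{lem:stab}}

Put $N=\|\br\|+\|\bs\|$. The first equation in \eqref{eq:sys} gives
\[
(I-\Pi)\br=T_-(\br+W^\top\bs+\bff),\qquad\text{so}\qquad\|(I-\Pi)\br\|\lesssim\|T\bff\|+\gamma_2N .
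\]
Substituting this expression into the second equation, we get
\begin{equation}\label{eq:s}
\bs=-W\Pi\br+\tilde\bg-\bp,\qquad \bp=G\bs+WT_-\br,\qquad \|\bp\|\lesssim\gamma_2N .
\end{equation}
Insert \eqref{eq:s} into $\Pi\br=T_+(\br+W^\top\bs+\bff)$. With $B=T_+\Delta\Pi$, the result is
\[
(I+B)\Pi\br=T_+W^\top(\tilde\bg-\bp)+T_+\bff .
\]
We have $\|B\|\le\|\Pi\Delta\Pi\|\le1+\|W\Pi\|^2\lesssim1$. Although $B$ need not be small, its square is:
\[
\|B^2\|=\|(T_+\Delta T_+)(\Pi\Delta\Pi)\|\le C\gamma_2\le1/2 .
\]
Hence $(I+B)^{-1}=(I-B)(I-B^2)^{-1}$ has norm $O(1)$. Since $\|TW^\top\|\le\|WP\|\lesssim1$, we arrive at
\[
\|\br\|\lesssim\|T\bff\|+\|TW^\top\tilde\bg\|+\gamma_2N .
\]
By \eqref{eq:s}, $N\lesssim\|\br\|+\|\tilde\bg\|+\gamma_2N$, and so $N\lesssim\|\br\|+\|\tilde\bg\|$. Substituting this and absorbing $\gamma_2\|\br\|$ proves both bounds. \qed

\subsection{Proof of Lemma \ref{lem:second}}

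\textbf{Step 1: the vector $\bff$.}\quad
By definition, $\bff=q(\bom+\bbe)-\Delta T\bom$. With $\Delta_i=\bxi_i\bxi_i^\top-I$, we have $\Delta T\bom=n^{-2}\sum_{i,j}\Delta_iT\bom_j$. The diagonal terms are
\[
\Delta_iT\bom_i=n(q+\pi_i)\bxi_ie_i-T\bxi_ie_i-\Delta_iT\bbe .
\]
The terms with $q$ cancel, and
\begin{equation}\label{eq:f}
\bff=-\frac1{n^2}\sum_{i\ne j}\Delta_iT\bom_j-\frac1n\sum_i\pi_i\bxi_ie_i+\frac1n\big(T\bom+T\bbe+\Delta T\bbe\big).
\end{equation}
Let $M$ be $T$ or $P$, so that $\gamma(M)$ is $\gamma_2$ or $\gamma_1$. We show that $M$ times each term in \eqref{eq:f} is $O(v\gamma_2\gamma(M))$ with high probability.

For a fixed $\by$, the vectors $\Delta_i\by$ are centered with $\psi_1$ norm $\lesssim\|\by\|$. By Lemma \ref{lem:mean}, the $L^x$ norm of $\|M\Delta\by\|$ is $\lesssim\gamma(M)\|\by\|$. So the third term contributes $O(v/n)$, and $1/n\le\gamma_2^2$. By Lemma \ref{lem:dec} and conditioning on the copy, the $L^x$ norm of the first term is at most
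\[
4\big\|\,\|M\Delta T\bom'\|\,\big\|_{L^x}\lesssim\gamma(M)\big\|\,\|T\bom'\|\,\big\|_{L^x}\lesssim v\gamma_2\gamma(M).
\]
On the event of Lemma \ref{lem:event}(b), the summands of the second term equal $\bV_i=\pi_i\mathbf 1(|\pi_i|\le C\gamma_2)\bxi_ie_i$. These vectors are i.i.d.\ with $\psi_1$ norm $\lesssim v\gamma_2$. The Cauchy--Schwarz inequality, applied in each direction, gives $\|\E\bV_1\|\lesssim v\|\pi_1\|_{L^2}\lesssim v\sqrt{D_2}/n\le v\gamma_2^2$. Lemma \ref{lem:mean} for $\bV_i-\E\bV_i$ completes the proof of the first two bounds.

\medskip\noindent\textbf{Step 2: the product $\be^\sharp\brho$.}\quad
If $d\le n$, then $|q|\le\sqrt{dD_2}/n\le\gamma_2$, and the claim follows from $\|\be\|\|\brho\|\lesssim v^2\gamma_2$. Let $d>n$. Then
\[
\be^\sharp\brho=\frac qn\sum_ie_i^\sharp e_i-\frac1{n^2}\sum_{i,j}(\bxi_ie_i)^\sharp T\bom_j .
\]
We separate the diagonal as before, and write $\bxi_ie_i=\bom_i+\bbe$ off the diagonal:
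\[
\be^\sharp\brho=-\frac1{n^2}\sum_{i\ne j}\bom_i^\sharp T\bom_j-\frac{n-1}n\bbe^\sharp T\bom-\frac1n\sum_i\pi_ie_i^\sharp e_i+\frac1n(\bom+\bbe)^\sharp T\bbe .
\]
Lemma \ref{lem:mean} with a matrix of one row shows that
\begin{equation}\label{eq:scalar}
\|\bom^\sharp\by\|_{L^x}\lesssim v\gamma_0\|\by\|\quad\text{for each fixed }\by .
\end{equation}
So the second term is $O(v^2\gamma_0)$. By Lemma \ref{lem:dec} and \eqref{eq:scalar} with $\by=T\bom'$, the first is $O(v^2\gamma_0\gamma_2)$. The fourth is $O(v^2/n)$. The third is at most
\[
\|\be\|^2\max_i|\pi_i|\lesssim v^2\,\frac{D_2+x^2+\log^2n}n\lesssim v^2(\gamma_2^2+\gamma_0).
\]
Hence $|\be^\sharp\brho|\lesssim v^2(\gamma_2^2+\gamma_0)$. Multiply by $|q|\le1\wedge\gamma_1^2$. \qed

\subsection{Proof of Lemma \ref{lem:norm}}

Write $\bl_\kappa=T\bth^\circ+|\kappa|^{-1/2}M\bom$ with $M=|\kappa|^{1/2}\Sigma^{-1/2}T$. By \eqref{eq:basic}, $\|M\|\le1$ and $\|M\|_\F^2\le D_1$. Lemma \ref{lem:sq} gives $\E\|M\bom\|^2\lesssim v^2\gamma_1^2$, which proves the first claim. The difference $\bl_\kappa^\sharp\bl_\kappa-\E\bl_\kappa^\sharp\bl_\kappa$ is bounded in modulus by
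\[
\frac{2|(T\bth^\circ)^\sharp M\bom|}{\sqrt{|\kappa|}}+\frac1{|\kappa|n^2}\Big|\sum_{i\ne j}(M\bom_i)^\sharp M\bom_j\Big|+\frac1{|\kappa|n^2}\Big|\sum_i\big[(M\bom_i)^\sharp M\bom_i-\E(M\bom_i)^\sharp M\bom_i\big]\Big| .
\]
By \eqref{eq:scalar}, the first term is $O(Rv\gamma_0/\sqrt{|\kappa|})$. By Lemmata \ref{lem:mean}, \ref{lem:dec} and \eqref{eq:scalar}, the second is $O(v^2\gamma_1\gamma_0/|\kappa|)$. For the third, note that $\bp^\sharp\bp$ is a fixed linear combination of $\|\Re\bp\|^2$, $\|\Im\bp\|^2$ and $\|\Re\bp+\Im\bp\|^2$. So Lemma \ref{lem:sq} bounds it by $Cv^2D_1\gamma_0/(n|\kappa|)$. It remains to use $D_1/n\le\gamma_1^2\le2\gamma_1$ and $v\gamma_1\le R\sqrt{|\kappa|}$. \qed

\section{Proof of Corollary \ref{co:risk}}\label{app:co}

We have
\[
\Sigma^{1/2}(\Re\bl_\kappa-\bth^\circ)=-\Re\bbe+(\Re T)\Re\bom-(\Im T)\Im\bom .
\]
The $\psi_1$ norms of $\Re\bom_i$ and $\Im\bom_i$ are $O(\sigma+\|\Re\bbe\|)$ and $O(\|\Im\bbe\|)$. So Lemma \ref{lem:mean} bounds the last two terms by the first two terms of the claim. By Lemma \ref{lem:kappa}(iii), $\gamma_2^2\lesssim\sqrt{(D_{\Re}+x)/n}$. Hence the remainder $v\gamma_2^2$ in \eqref{eq:main} is bounded by the same two terms. The triangle inequality finishes the proof. \qed

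\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

In both examples $\bxi_1$ has independent Gaussian or Rademacher coordinates. Assumption \ref{as:X} then holds with an absolute constant by the Hanson--Wright inequality.

(i) Let $\bX_i\sim\mathcal N(\mathbf 0,I_d)$ and $\bth^\circ=\mathbf 0$, and let the noise be standard Gaussian and independent of the design. Since $|\Tr T|\le d\le n/2$, equation \eqref{eq:kappa} gives $|\kappa|\le2\tau$. So, as $\lambda\to0$, we have $D_2\to d$ and $\widehat\bth-\Re\bl_\kappa\to(\hS^{-1}-I)\bU$ almost surely. Given the design, this limit is a centered Gaussian vector with expected squared norm
\[
\frac1n\Tr\big[(\hS-I)^2\hS^{-1}\big]\ge\frac{\|\hS-I\|_\F^2}{n\|\hS\|}.
\]
By hypercontractivity and the Paley--Zygmund inequality, a non-negative Gaussian polynomial of degree at most four is at least half its mean with probability at least $c_1$, an absolute constant. Apply this to $\|\hS-I\|_\F^2$, whose mean is $d(d+1)/n$, and then conditionally to $\|(\hS^{-1}-I)\bU\|^2$. By Lemma \ref{lem:cov}, $\|\hS\|\le C$ with probability at least $1-c_1/2$. Thus $\|(\hS^{-1}-I)\bU\|>cd/n$ with probability at least $c_1^2/2$. The claim follows for all sufficiently small $\lambda$.

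(ii) Let $\Sigma=\operatorname{diag}(1,gn/p,\dots,gn/p)$ with $d=p+1$, and let $\bxi_i$ be Rademacher vectors. Take $\bth^\circ=(1,0,\dots,0)^\top$, $\eps_i=0$ and $\tau=1/2$. Fix $n$ and let $p\to\infty$. At $\kappa=\ii\tau$ we have $v=1/\sqrt5$, $D_1\to2/\sqrt5+2gn$ and $D_2\to4/5$. The first coordinate of $\bth^*$ is $4/5$. The first coordinate of $\bze$ is zero, since $\bU=\mathbf 0$, $\hS_{11}=1$, and $\bb_\lambda$ is parallel to $\bth^\circ$.

Let $\by=W\bth^\circ$, which is a unit vector. By the law of large numbers, $W\Sigma W^\top\to\by\by^\top+gI$ in probability. Hence
\[
\widehat\theta_1=\Re\,\by^\top(W\Sigma W^\top+\ii\tau I)^{-1}\by\to\frac{1+g}{(1+g)^2+1/4}=\frac45-\frac{g(3+4g)}{5(1+g)^2+5/4}.
\]
The last fraction is of order $\min\{g,1\}$, so the claim holds for all sufficiently large $p$. \qed

\end{document}
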